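# Principal Component Analysis in Reproducing Kernel Hilbert $C^*$-Modules beyond the Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) in a reproducing kernel Hilbert $C^*$-module (RKHM) over $\mathbb C^{m\times m}$ has a matrix-valued reconstruction error. Hashimoto et al. constructed axes that minimize its trace. In the Schatten $p$-norm, these axes can miss the optimum by a factor $m^{1-1/p}$. In this paper, we obtain guarantees that are independent of all dimensions and use no additional axes. We first show that every local minimizer is within a factor $2p-1$ of the optimum, for every real $p\ge1$. We then show that the optimal polynomial-time factor is exactly $(p!)^{1/p}$ for every sufficiently large integer $p$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For the $C^*$-norm of the error, the factor improves from $m$ to $(1+o(1))\ln m$.

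## 1 Introduction

Kernel PCA describes samples by a few axes in a feature space. For samples made of $m$ elements, Hashimoto et al. [1] took this space to be an RKHM over $\mathbb C^{m\times m}$. The reconstruction error is then a positive matrix, whose quadratic form records the error of every linear combination of the elements. Their theorem on PCA [1, Theorem 5.3] states that the leading eigenvectors of the Gram matrix minimize the trace of this matrix. Later work treats commutative algebras by gradient descent, and continues to use the trace for noncommutative ones [2, 3].

However, a small trace does not prevent the error from concentrating on one combination of elements. The Schatten norms $\|\cdot\|_p$ detect such concentration, since they run from the trace ($p=1$) to the $C^*$-norm ($p=\infty$). The axes of [1] can exceed the minimum of these norms by a factor $m^{1-1/p}$ (Proposition 3.2).

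In this paper, we extend the theorem of [1] to these norms.

- For every real $p\ge1$, each local minimizer is within a factor $2p-1$ of the optimum (Theorem 4.1). At $p=1$ this is exact optimality. For integer $p$, a deterministic descent approaches this factor in polynomial time.
- For all integers $p$ above an absolute constant, the factor $(1+\epsilon)(p!)^{1/p}$ is attained in randomized polynomial time (Theorem 5.1). This is our main result.
- For every integer $p\ge2$, any factor below $(p!)^{1/p}$ is NP-hard (Theorem 5.2).

The closest earlier results concern diagonal error matrices, for which the problem contains subspace approximation and fair PCA. For real subspace approximation, in our normalization, Varadarajan et al. [4] obtained the factor $O(\log m)$ at $p=\infty$. Deshpande et al. [5] obtained $2((2p-1)!!)^{1/p}$, and Guruswami et al. [6] proved hardness below half of that value. Algorithms for fair PCA use additional axes or time exponential in the rank [7, 8]. For nondiagonal errors, the relaxation used in [4, 5] has a gap of $m^{1-1/p}$ (Remark 3.3). We know of no earlier dimension-free guarantee for general matrix-valued errors with $p>1$. As in [1], our axes are complex.

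Several ingredients come from earlier work. Relaxations with both row and column constraints appear in [9, 10], and adding constraints when rounding fails is the round-or-cut method [11]. Lemma 5.5 is a weighted form of Buchholz's reflection argument [12]; related weighted bounds in operator norm appear in [13]. We use Gaussian integration by parts as in [14]. The hardness proof adapts [6, 15] to complex minimization. The new ingredients for the main theorem are a relaxation adapted to the eigenvectors of its own solution, and a moment bound that absorbs the cost of fixing eigenvectors without loss.

Section 2 recalls the setting and our tools, and Section 3 reduces the problem to matrices. Section 4 treats local minimizers, Section 5 the optimal factor, and Section 6 concludes. The proofs are collected in Appendix A.

## 2 Backgrounds

In this section, we fix the problem and state the facts that we use.

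### 2.1 PCA with RKHMs

Let $w_1,\dots,w_n$ be samples embedded in an RKHM $\mathcal M$, or in any Hilbert $C^*$-module, over $\mathbb C^{m\times m}$. The input is the $mn\times mn$ Gram matrix $\mathbf G=[\langle w_t,w_{t'}\rangle]$, whose rank we denote by $l$.

A *system of $s$ axes* consists of mutually orthogonal $q_1,\dots,q_s\in\mathcal M$ such that each $\langle q_j,q_j\rangle$ is a rank-one projection. With $|w|^2=\langle w,w\rangle$, its error is
$$E=\sum_{t=1}^n\Big|w_t-\sum_{j=1}^s q_j\langle q_j,w_t\rangle\Big|^2 .$$
Let $\mathrm{OPT}_p$ be the minimum of $\|E\|_p$ over all such systems. The error can be made zero if $s\ge l$, so we assume $d:=l-s\ge1$.

We count eigendecompositions, Gaussian samples and explicit convex programs of polynomial size as polynomial-time operations. As in [5], we suppress numerical rounding errors.

### 2.2 Trace inequalities and Gaussian moments

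Ball, Carlen and Lieb [16, Theorem 1] proved that, for matrices $X,Y$ and real $p\ge1$,
$$\tfrac12\big(\|X+Y\|_{2p}^{2p}+\|X-Y\|_{2p}^{2p}\big)\le\big(\|X\|_{2p}^2+(2p-1)\|Y\|_{2p}^2\big)^p. \tag{1}$$

For $X,Y\ge0$ and integer $p$, the polynomial $z\mapsto\operatorname{tr}(X+zY)^p$ has nonnegative coefficients. This is Stahl's theorem [17] in the form given in [18]. In particular, $\operatorname{tr}(X+Y)^p\ge\operatorname{tr}X^p+\operatorname{tr}Y^p$.

We write $g\sim N(\rho)$ for a centered circular complex Gaussian vector with $\mathbb E gg^*=\rho$. By Wick's formula, the expectation of a product of linear and conjugate-linear forms in $g$ is the sum, over all matchings of the former with the latter, of the products of the covariances.

## 3 Matrix-valued Reconstruction Errors

In this section, we express the error through a positive map on matrices.

Factor $\mathbf G=W^*W$, where $W=[W_1,\dots,W_n]$ and $W_t\in\mathbb C^{l\times m}$. Put
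$$\Sigma=\sum_tW_tW_t^*,\qquad \Phi(X)=\sum_tW_t^*XW_t,\qquad \Psi(X)=\big[\operatorname{tr}(W_{t'}^*XW_t)\big]_{t,t'} .$$
Then $\Sigma>0$ and $\operatorname{tr}\Phi(X)=\operatorname{tr}(\Sigma X)$. Let $B(y)$ be the $n\times m$ matrix with rows $y^*W_t$. We have
$$\Phi(yy^*)=B(y)^*B(y),\qquad\Psi(yy^*)=B(y)B(y)^*. \tag{2}$$
Thus $\Phi$ and $\Psi$ are positive linear maps, and $\|\Phi(yy^*)\|_p=\|\Psi(yy^*)\|_p$. Every choice of the $W_t$ occurs for the matrix-valued kernel of [1] built from the linear kernel.

**Lemma 3.1.** *For each rank-$d$ orthogonal projection $Q$ on $\mathbb C^l$, one can compute a system of $s$ axes with error $\Phi(Q)$. Every system of $s$ axes has $E\ge\Phi(Q)$ for some such $Q$. Hence $\mathrm{OPT}_p=\min_Q\|\Phi(Q)\|_p$.*

The axes of [1] correspond to the projection $Q_0$ onto the $d$ lowest eigenvectors of $\Sigma$.

**Proposition 3.2.** *For $1\le p\le\infty$, we have $\|\Phi(Q_0)\|_p\le m^{1-1/p}\,\mathrm{OPT}_p$. This factor cannot be reduced.*

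**Remark 3.3.** The usual relaxation minimizes $\|\Phi(X)\|_p$ over $0\le X\le I$ with $\operatorname{tr}X=d$. For $n=d=1$ and $W_1=I_m$, we have $\mathrm{OPT}_p=1$, whereas $X=I/m$ has value $m^{1/p-1}$.

## 4 Analysis of Local Minimizers

At $p=1$, PCA has no spurious local minimizers [19]. In this section, we give a quantitative version for every $p$.

**Theorem 4.1.** *Let $1\le p<\infty$. Every local minimizer $Q$ of $\|\Phi(Q)\|_p$ among the rank-$d$ orthogonal projections satisfies*
$$\|\Phi(Q)\|_p\le(2p-1)\,\mathrm{OPT}_p.$$
*The factor cannot be replaced by a number smaller than $p$.*

The proof joins $Q$ to an optimum by a curve that preserves orthonormality exactly. It also gives a descent method starting from the axes of [1].

**Proposition 4.2.** *For integer $p\ge1$ and $\epsilon\in(0,1)$, a system of $s$ axes with $\|E\|_p\le\frac{2p-1}{1-\epsilon}\mathrm{OPT}_p$ can be computed deterministically in time polynomial in $n,m,p,1/\epsilon$.*

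## 5 PCA with the Optimal Factor

We state the main results in Section 5.1. The relaxation and its rounding are described in Sections 5.2 and 5.3. Throughout this section, $p\ge2$ is an integer.

### 5.1 Approximation threshold

**Theorem 5.1.** *There is an absolute constant $p_0$ with the following property. For $p\ge p_0$ and $\epsilon\in(0,1)$, a randomized algorithm runs in time polynomial in $n,m,p,1/\epsilon$ and, with probability at least $2/3$, returns a system of $s$ axes with*
$$\|E\|_p\le(1+\epsilon)\,(p!)^{1/p}\,\mathrm{OPT}_p .$$

**Theorem 5.2.** *For every $p\ge2$, approximating $\mathrm{OPT}_p$ within any fixed factor smaller than $(p!)^{1/p}$ is NP-hard.*

**Corollary 5.3.** *A system of $s$ axes with $\|E\|_\infty\le(\ln m+O(\ln\ln m))\,\mathrm{OPT}_\infty$, as $m\to\infty$, can be computed in randomized polynomial time.*

### 5.2 A relaxation adapted to its own eigenvectors

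Fix $\tau\ge\mathrm{OPT}_p$. For an ordered orthonormal basis $\mathbf v=(v_1,\dots,v_l)$, let $\mathcal K(\mathbf v)$ be the compact convex set of sums $X=\rho_1+\dots+\rho_d$ such that
$$\rho_j\ge0,\quad\operatorname{tr}\rho_j=1,\quad\rho_jv_i=0\ \ (i<j),\quad\|\Phi(X)\|_p\le\tau,\quad\sum_j\|\Psi(\rho_j)\|_p^p\le\tau^p. \tag{3}$$

**Lemma 5.4.** *Let $\eta>0$ and $J=I+\Sigma/\tau$. By solving at most $1+(d+m)^2/\eta^2$ convex programs, one finds:*

- *a matrix $\hat X\ge0$ with $\|\Phi(\hat X)\|_p\le\tau$;*
- *an eigenbasis $\mathbf v$ of $\hat X$, with eigenvalues $x_1\ge\dots\ge x_l$;*
- *a point $X=\sum_j\rho_j\in\mathcal K(\mathbf v)$ with $X\le\hat X+\eta J^{-1}$.*

### 5.3 Gaussian rounding

We put the eigenvectors of $\hat X$ with large eigenvalues into the range of $Q$, and sample the remaining vectors. Two moment bounds control the resulting error.

Consider finite families $(B_a)_a$ of square matrices of one size. Rectangular matrices are padded with zeros. Each family comes with positive numbers
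$$\beta\ge\Big\|\sum_aB_a^*B_a\Big\|_p,\qquad\gamma\ge\Big\|\sum_aB_aB_a^*\Big\|_p.$$
A *diagram* partitions $\{1,\dots,2p\}$ into ordered pairs $(i,j)$ and assigns a family to each pair. To obtain its *value*, place $B_a^*$ at position $i$ and $B_a$ at position $j$, take the trace of the product, and sum over a separate index $a$ for each pair. The *length* of a pair is $\ell=(j-i)\bmod2p$. Its *weight* is $\beta^{1-t}\gamma^t$, where $t=(\ell-1)/(2p-2)$.

**Lemma 5.5.** *The absolute value of a diagram is at most the product of the weights of its pairs.*

If at least two vectors are sampled, this lemma gives a factor well below $(p!)^{1/p}$. If only one is sampled, it can use up the whole factor, and we must also pay for the fixed eigenvectors. The next lemma shows that a small change of covariance covers this cost.

**Lemma 5.6.** *Let $K\ge1$ and $c=e^{-3K-1}/8$, and let $p$ be sufficiently large in terms of $K$. Suppose that $A,\rho,\rho'\ge0$ and $\delta\in[0,1]$ satisfy*
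$$\|A+\Phi(\rho)\|_p\le1,\quad\|\Psi(\rho)\|_p\le1,\quad\Phi(\rho')\le A,\quad\|\Psi(\rho')\|_p\le K.$$
*Let $1\le\kappa\le1+K(\delta+1/p)$. Then, for at least one $\lambda\in\{0,c\delta/p\}$,*
$$\mathbb E\operatorname{tr}\big(\kappa A+\Phi(gg^*)\big)^p\le p!,\qquad g\sim N\big((1-\lambda\delta)\rho+\lambda\rho'\big).$$

**Algorithm 1.** Set $\theta=10^{-5}$, $K=4/\theta$ and $\eta=\min\{\theta,\ 1/p,\ \epsilon/(2l+2/\theta)\}$.

1. Apply Lemma 5.4. Let $f=\min\{d,\#\{i:x_i\ge\theta\}\}$ and $d'=d-f$. Put $P=\sum_{i\le f}v_iv_i^*$ and $P^\perp=I-P$.
2. If $d'=0$, return $P$.
3. If $d'\ge2$, draw $d'$ independent vectors from $N(\sum_{j>f}\rho_j/d')$. Return the sum of $P$ and the projection onto their span.
4. If $d'=1$, put $\rho=\rho_d$, $\rho'=P^\perp\rho_{d-1}P^\perp$ and $\delta=\operatorname{tr}\rho'$, where $\rho_0=0$. For both values of $\lambda$ in Lemma 5.6, draw $g$ and form $P+gg^*/\|g\|^2$. Return the better projection.

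## 6 Conclusions

We extended the trace optimality of PCA with RKHMs to dimension-free guarantees in every finite Schatten norm, and determined the optimal polynomial-time factor for all large integer exponents. The constant $p_0$ in our proof is very large, so Proposition 4.2 is the more practical method. For integers $2\le p<p_0$, we have only placed the threshold between $(p!)^{1/p}$ and $2p-1$. We have not proved a matching lower bound for Corollary 5.3.

## A Proofs

### Proof of Lemma 3.1

Let $E_{ij}$ be the matrix units. Then $\mathcal H=\mathcal ME_{11}$ is a Hilbert space under $\operatorname{tr}\langle\cdot,\cdot\rangle$. The map $w\mapsto[wE_{11},\dots,wE_{m1}]$ identifies $\mathcal M$ with the operators $\mathbb C^m\to\mathcal H$, with $\langle w,w'\rangle=w^*w'$.

A system of axes has the form $q_j=h_j\xi_j^*$, where the $h_j\in\mathcal H$ are orthonormal and the $\xi_j\in\mathbb C^m$ are unit vectors. Its error is $\sum_tw_t^*(I-\Pi)w_t$, where $\Pi=\sum_jh_jh_j^*$.

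Identify the span of the ranges of the $w_t$ with $\mathbb C^l$, so that $w_t=W_t$. The space $\mathbb C^l\cap\ker\Pi$ has dimension at least $d$. A rank-$d$ projection $Q$ with range in this space satisfies $Q\le I-\Pi$, and hence $\Phi(Q)\le E$.

Conversely, given $Q$, take an orthonormal basis $h_1,\dots,h_s$ of its kernel in $\mathbb C^l$ and a unit vector $\xi$. The axes $q_j=h_j\xi^*=\sum_tw_t(W_t^*\Sigma^{-1}h_j\xi^*)$ have error $\Phi(Q)$. ∎

### Proof of Proposition 3.2

For every $Q$,
$$\|\Phi(Q_0)\|_p\le\operatorname{tr}\Phi(Q_0)\le\operatorname{tr}\Phi(Q)\le m^{1-1/p}\|\Phi(Q)\|_p.$$
For sharpness, take $l=2$ and $s=1$. Let the samples be the $2\times m$ matrices $E_{11}$ and $\sqrt{(1+\epsilon)/m}\,E_{2t}$ for $t=1,\dots,m$. Then $\Sigma=\operatorname{diag}(1,1+\epsilon)$ and $\|\Phi(Q_0)\|_p=1$, whereas $\Phi(I-Q_0)=(1+\epsilon)I/m$. ∎

### Proof of Theorem 4.1

Write $Q=UU^*$ and an optimal projection as $VV^*$, where $U^*U=V^*V=I_d$. By polar decomposition, we may multiply $V$ on the right by a unitary so that $U^*V$ is Hermitian. Then
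$$U_t=\frac{U+\mathrm itV}{\sqrt{1+t^2}}$$
satisfies $U_t^*U_t=I_d$ for every real $t$.

Let $Z(U)$ be the vertical stack of $U^*W_1,\dots,U^*W_n$. The map $Z$ is real-linear, and $Z(U)^*Z(U)=\Phi(UU^*)$. Put $\mu=\|\Phi(Q)\|_p$. Inequality (1), applied to $Z(U)$ and $tZ(\mathrm iV)$, gives
$$\frac{\|\Phi(U_tU_t^*)\|_p^p+\|\Phi(U_{-t}U_{-t}^*)\|_p^p}{2}\le\left(\frac{\mu+(2p-1)t^2\,\mathrm{OPT}_p}{1+t^2}\right)^p. \tag{4}$$
At a local minimizer, the left side is at least $\mu^p$ for small $t$. Hence $\mu\le(2p-1)\mathrm{OPT}_p$.

For the last assertion, take $l=2$, $d=1$, $\alpha>0$ and
$$\Phi(yy^*)=\operatorname{diag}\big(|y_1+\alpha\,\mathrm i^ky_2|^2\big)_{k=1}^4.$$
At $y=(1,z)/\sqrt{1+|z|^2}$,
$$\tfrac14\|\Phi(yy^*)\|_p^p=1+(p^2\alpha^2-p)|z|^2+O(|z|^3).$$
Thus $(1,0)$ is a local minimizer whenever $\alpha^2>1/p$. Its error is $\alpha^{-2}$ times that of $(0,1)$. ∎

### Proof of Proposition 4.2

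Start from $Q_0$. At the current projection $UU^*$, let $\mu=\|\Phi(UU^*)\|_p$. Give the real vector space $\{\Delta:U^*\Delta+\Delta^*U=0\}$ the Euclidean norm
$$\|\Delta\|_U^2=\|\Delta\|_2^2+\|Z(\Delta)\|_2^2/\mu.$$
For real $t$, the matrix
$$Q_\Delta(t)=(U+t\Delta)(I+t^2\Delta^*\Delta)^{-1}(U^*+t\Delta^*)$$
is a rank-$d$ projection. Let $h_\Delta(t)=\operatorname{tr}\Phi(Q_\Delta(t))^p/\mu^p$. The coefficient of $t^2$ in $h_\Delta$ is an explicit quadratic form $\mathcal Q(\Delta)$.

Put $\nu=\epsilon/(d+m)$, and stop if the least eigenvalue of $\mathcal Q$ with respect to $\|\cdot\|_U$ exceeds $-\nu$. Suppose that $\mu>(2p-1)\mathrm{OPT}_p/(1-\epsilon)$. Then (4) gives $\mathcal Q(\mathrm iV)\le-p\epsilon$, while $\|\mathrm iV\|_U^2\le d+m$. So we stop only when the required bound holds.

If we do not stop, take $\Delta$ with $\|\Delta\|_U=1$ and $\mathcal Q(\Delta)\le-\nu$. For complex $|t|\le1/(4p)$, Hölder's inequality gives
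$$|h_\Delta(t)|\le\Big(\frac{(1+|t|)^2}{1-|t|^2}\Big)^p\le2.$$
By Cauchy's estimates, for $0\le t\le1/(8p)$,
$$\tfrac12\big(h_\Delta(t)+h_\Delta(-t)\big)\le1-\nu t^2+4(4pt)^4.$$
Choose $t^2=\nu/(8(4p)^4)$ and move to the better of $Q_\Delta(\pm t)$. This multiplies $\mu^p$ by at most $1-\nu t^2/2$. Initially $\mu^p\le m^p\mathrm{OPT}_p^p$, so the number of steps is polynomial. ∎

### Proof of Lemma 5.4

An optimal projection $Q^\star$ belongs to every $\mathcal K(\mathbf v)$. To see this, choose unit vectors $z_d,z_{d-1},\dots,z_1$ in its range, in this order, with $z_j$ orthogonal to $v_1,\dots,v_{j-1},z_{j+1},\dots,z_d$. Each choice imposes only $d-1$ linear conditions. The matrices $\rho_j=z_jz_j^*$ satisfy (3), by (2) and the superadditivity of $\operatorname{tr}(\cdot)^p$.

Use the Euclidean norm $\|X\|_J=\|J^{1/2}XJ^{1/2}\|_2$. Then $\|Q^\star\|_J\le\operatorname{tr}(JQ^\star)\le d+m$. Set $X_0=0$. Let $X_{k+1}$ be the point of $\mathcal K(\mathbf v)$ nearest to $X_k$, where $\mathbf v$ is an ordered eigenbasis of $X_k$. Since this convex set contains $Q^\star$,
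$$\|X_{k+1}-Q^\star\|_J^2\le\|X_k-Q^\star\|_J^2-\|X_{k+1}-X_k\|_J^2.$$
Within the stated number of steps, we therefore have $\|X_{k+1}-X_k\|_J\le\eta$. This implies $X_{k+1}\le X_k+\eta J^{-1}$. Take $\hat X=X_k$ and $X=X_{k+1}$. ∎

### Proof of Lemma 5.5

Among the finitely many diagrams built from the given families, consider those that maximize the ratio of absolute value to total weight. We may assume that this maximum is positive.

Cut the cycle of positions into two arcs of $p$ positions each. The value is $\sum_{\mathbf a}\operatorname{tr}(F_{\mathbf a}G_{\mathbf a})$, where $\mathbf a$ lists the indices of the pairs that join the two arcs. By the Cauchy–Schwarz inequality, its squared modulus is at most
$$\sum_{\mathbf a}\operatorname{tr}(F_{\mathbf a}F_{\mathbf a}^*)\cdot\sum_{\mathbf a}\operatorname{tr}(G_{\mathbf a}^*G_{\mathbf a}).$$
Each factor is the value of a diagram formed by one arc and its mirror image.

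Number the first arc $1,\dots,p$, and write $i'=2p+1-i$. A pair $(i,j)$ inside an arc produces $(i,j)$ and $(j',i')$, both of the original length. A pair joining the arcs produces $(i,i')$ and $(j',j)$, whose lengths sum to twice the original length. The logarithm of a weight is affine in the length. Hence the two new total weights multiply to the square of the old one. It follows that both reflections of a maximizer are maximizers.

Now take any pair in a maximizer. Cut next to one of its endpoints so that its endpoints lie in different arcs. Reflection creates an adjacent pair, that is, a block $H=\sum_aB_a^*B_a$ or $H=\sum_aB_aB_a^*$. The weight of this block is at least $\|H\|_p$.

If a maximizer contains a run $H^k$ with $2k\le p$, reflecting an arc that ends with this run produces $H^{2k}$. Once $2k\ge p$, reflect the first $p$ positions of the run. The result is the diagram $\operatorname{tr}H^p$, also when $p$ is odd. Its ratio is at most one. ∎

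### Proof of Lemma 5.6

Implied constants depend only on $K$. Note that $\kappa\le1+2K$. Let $g\sim N(\rho)$ and $Z=B(g)$. For $z\ge1$, put
$$\tilde Z=\begin{bmatrix}Z\\(zA)^{1/2}\end{bmatrix},\quad S=\tilde Z^*\tilde Z=zA+Z^*Z,\quad R=\tilde Z\tilde Z^*,\quad u(z)=\frac{\mathbb E\operatorname{tr}S^p}{p!}.$$
By Stahl's theorem, the polynomial $u$ has nonnegative coefficients. For positive $H\in\mathbb C^{m\times m}$ and $H'\in\mathbb C^{n\times n}$, with $H'$ padded by zeros, define
$$b_z(H)=\frac{\mathbb E\operatorname{tr}(HS^{p-1})}{(p-1)!},\qquad c_z(H')=\frac{\mathbb E\operatorname{tr}(H'R^{p-1})}{(p-1)!}.$$
Thus $u'(z)=b_z(A)$.

*Step 1: mixed moments.* Suppose that $\|H\|_p,\|H'\|_p\le1$. We claim that, for $0\le j<p$,
$$\mathbb E\operatorname{tr}(H^jS^{p-j})\le e^{z-1}(p-j)!,\qquad\mathbb E\operatorname{tr}(H'^jR^{p-j})\le e^{z-1}(p-j)!. \tag{5}$$
For $j=0$ both sides concern $\operatorname{tr}S^p=\operatorname{tr}R^p$.

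Write $\rho=\sum_ay_ay_a^*$. By (2), the family $(B(y_a))_a$ admits $\beta=\gamma=1$. A deterministic positive factor $D$ is a pair from the one-element family $\{D^{1/2}\}$.

Wick's formula expresses the first expectation as a sum of diagrams indexed by the permutations $\pi$ of the $p-j$ factors $S$. We include the terms $zA$ by placing $zA+\Phi(\rho)$ at each fixed point. This matrix has $p$-norm at most $z$. Lemma 5.5 bounds the sum by
$$\sum_\pi z^{\operatorname{fix}(\pi)}=(p-j)!\sum_{i\le p-j}\frac{(z-1)^i}{i!}\le e^{z-1}(p-j)!.$$
For $j\ge1$, the second trace equals $\operatorname{tr}(Z^*H'^jZS^{p-j-1})$, and the same argument applies.

*Step 2: changing the covariance.* Let $Y=\sum_ay_ay_a^*\ge0$, and let $B_a$ be $B(y_a)$ padded with zero rows. By Wick's formula, the derivative of $\mathbb E\operatorname{tr}S^p$ with respect to the covariance, in the direction $Y$, is the coefficient of $|w|^2$ in
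$$\sum_a\mathbb E\operatorname{tr}\big((\tilde Z+wB_a)^*(\tilde Z+wB_a)\big)^p.$$
The corresponding derivative of $u(z)$ is therefore $p\,\mathcal I_z(Y)$, where
$$\mathcal I_z(Y)=\frac1{p!}\sum_{k=0}^{p-1}\sum_a\mathbb E\operatorname{tr}(B_a^*R^kB_aS^{p-1-k}).$$
In eigenbases of $R$ and $S$, each trace has the form $\sum_{i,j}|(B_a)_{ij}|^2r_i^ks_j^{p-1-k}$. Hölder's inequality gives
$$\mathcal I_z(Y)\le\frac1p\sum_{k=0}^{p-1}b_z(\Phi(Y))^{1-\frac k{p-1}}\,c_z(\Psi(Y))^{\frac k{p-1}}\le\frac{b_z(\Phi(Y))+c_z(\Psi(Y))}2. \tag{6}$$

Rescaling $\rho$ rescales $Z^*Z$, so
$$\mathcal I_z(\rho)=\frac{\mathbb E\operatorname{tr}(Z^*ZS^{p-1})}{p!}=u(z)-\frac zp\,u'(z). \tag{7}$$
Put $D=A+\Phi(\rho)$, so that $b_z(\Phi(\rho))=b_z(D)-u'(z)$. For $z\le p/4$, relations (6) and (7) give
$$u(z)+\tfrac14u'(z)\le\tfrac12\big(b_z(D)+c_z(\Psi(\rho))\big). \tag{8}$$
At $z=1$, the bound (5) then yields
$$u(1)+\tfrac14u'(1)\le1. \tag{9}$$

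If $u(\kappa)\le1$, the choice $\lambda=0$ proves the lemma. Assume from now on that $u(\kappa)>1$, and let $\alpha=u'(\kappa)$. By convexity,
$$u(\kappa)\le u(1)+(\kappa-1)\alpha. \tag{10}$$
In particular, $\alpha>0$.

*Step 3: $\alpha$ is small.* Let $z=\kappa$ and $j=\lfloor\sqrt p\rfloor$. Hölder's inequality, in eigenbases of $D$ and $S$, gives
$$\mathbb E\operatorname{tr}(DS^{p-1})\le(\mathbb E\operatorname{tr}S^p)^{1-1/j}\big(\mathbb E\operatorname{tr}(D^jS^{p-j})\big)^{1/j}.$$
By (5) and $u(\kappa)>1$,
$$b_\kappa(D)\le u(\kappa)\,e^{\kappa/j}\frac p{p-j}=u(\kappa)\big(1+O(p^{-1/2})\big).$$
The same bound holds for $c_\kappa(\Psi(\rho))$. Since $u(\kappa)\le e^{2K}$, inequality (8) gives $\alpha=O(p^{-1/2})$. Consequently,
$$\omega:=\frac1p+\frac1{\ln(1/\alpha)}=O\Big(\frac1{\ln p}\Big).$$

*Step 4: $\delta>4Ke^{2K}\omega$.* Suppose not. Then $\kappa-1=O(\omega)$. We claim that $\alpha=O(u'(1))$.

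If $1/p\ge\omega/2$, then $\kappa=1+O(1/p)$, and the claim follows from $\alpha\le\kappa^{p-1}u'(1)$.

Otherwise, $\vartheta:=\ln\kappa=O(1/\ln(1/\alpha))$, and $\vartheta\le1/2$ for large $p$. Hölder's inequality for the nonnegative coefficients of $u'$ gives $\alpha\le u'(1)^{1-\vartheta}u'(e)^\vartheta$. Also, $u'(e)\le e^{e-1}$ by (5). Hence
$$\big(\alpha/u'(1)\big)^{1-\vartheta}\le(e^{e-1}/\alpha)^\vartheta=O(1),$$
which proves the claim.

Now (10) gives $u(\kappa)\le u(1)+O(\omega)u'(1)$. By (9), this is at most one for large $p$, a contradiction.

*Step 5: the new covariance.* Let $v(x)$ be the value of $u(\kappa)$ for the covariance $\rho+(x/p)(\rho'-\delta\rho)$. Wick's formula makes $v$ a polynomial. Expanding each covariance and arguing as in Step 1 gives, for complex $|x|\le1$,
$$|v(x)|\le e^{\kappa-1}\Big(1+\frac{K+1}p\Big)^p\le e^{3K+1}=:C.$$

By Step 2, $v'(0)=\mathcal I_\kappa(\rho')-\delta\,\mathcal I_\kappa(\rho)$. Equation (7) gives $\mathcal I_\kappa(\rho)\ge3/4$ for large $p$. Moreover, $b_\kappa(\Phi(\rho'))\le\alpha$, and $c_\kappa(\Psi(\rho'))\le Ke^{2K}$ by (5). The first inequality in (6) and Step 4 therefore give
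$$\mathcal I_\kappa(\rho')\le\frac{Ke^{2K}}p\sum_{i=0}^{p-1}\alpha^{i/(p-1)}\le Ke^{2K}\omega\le\frac\delta4.$$
Thus $v'(0)\le-\delta/2$.

Since $\delta\ge1/p$, relations (9) and (10) give $v(0)\le1+2K\delta\alpha$. At $x=c\delta=\delta/(8C)$, Cauchy's estimates give
$$v(x)\le v(0)-\frac{\delta x}2+2Cx^2\le1+2K\delta\alpha-\frac{\delta^2}{32C}.$$
Finally, $\alpha/\delta\le\alpha\ln(1/\alpha)$, which tends to zero uniformly by Step 3. Hence $v(c\delta)\le1$ for large $p$. ∎

### Proof of Theorem 5.1

Suppose first that $\mathrm{OPT}_p\le\tau\le(1+\epsilon)\mathrm{OPT}_p$. Rescale the data so that $\tau=1$, and run Algorithm 1. Since $P\le\hat X/\theta$, we have $\|\Phi(P)\|_p\le1/\theta$. For large $p$, this settles the case $d'=0$. In the other cases, (3) ensures that all sampled vectors lie in the range of $P^\perp$.

*Case $d'\ge2$.* Put $X'=\sum_{j>f}\rho_j$, and let $G$ have the sampled vectors as columns. By Lemma 5.4 and (3),
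$$\operatorname{tr}X'=d',\quad X'\le P^\perp XP^\perp\le2\theta I,\quad\|\Phi(X')\|_p\le1,\quad\|\Psi(X')\|_p\le d'^{\,1-1/p}.$$

For a unit vector $\xi\in\mathbb C^{d'}$, the variable $\|G\xi\|^2$ is a weighted sum of independent standard exponential variables. The weights sum to one and are at most $2\theta/d'$. A standard exponential variable $Y$ satisfies $\mathbb Ee^{t(Y-1)}\le e^{t^2}$ for $|t|\le1/2$. Hence
$$\Pr\big(|\|G\xi\|^2-1|>1/20\big)\le2e^{-d'/(3200\theta)}.$$
A $1/4$-net of the unit sphere can be chosen with at most $81^{d'}$ points. A union bound shows that $\|G^*G-I\|_\infty\le1/10$ with probability at least $3/4$. On this event, the projection onto the range of $G$ has rank $d'$ and is at most $\frac{10}9GG^*$.

Write $X'=\sum_ay_ay_a^*$. Wick's formula gives
$$\mathbb E\operatorname{tr}\Phi(GG^*)^p=\sum_{\pi\in\mathfrak S_p}d'^{\,\operatorname{cyc}(\pi)-p}\,T_\pi.$$
Here $\operatorname{cyc}$ counts cycles, and $T_\pi$ is the diagram with pairs $(2i-1,2\pi(i))$ and family $(B(y_a))_a$.

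Let $\operatorname{drop}(\pi)=\#\{i:\pi(i)<i\}$. We have $\sum_i((\pi(i)-i)\bmod p)=p\operatorname{drop}(\pi)$. Lemma 5.5, with $\beta=1$ and $\gamma=d'^{\,1-1/p}$, thus gives $|T_\pi|\le d'^{\,\operatorname{drop}(\pi)}$. The least element of a cycle is not a drop, so $\operatorname{cyc}(\pi)+\operatorname{drop}(\pi)\le p$. Therefore
$$\mathbb E\operatorname{tr}\Phi(GG^*)^p\le2^{-p}\sum_\pi2^{\operatorname{cyc}(\pi)+\operatorname{drop}(\pi)}.$$

By Euler's formula for the Eulerian polynomials, $\sum_\pi2^{\operatorname{drop}(\pi)}$ has exponential generating function $(2-e^x)^{-1}$. By the exponential formula, a further weight of two per cycle squares this function. The square is less than $58$ at $x=5/8$. Hence the expectation is at most $58\,(4/5)^p\,p!$.

By Markov's inequality, with probability at least $1/2$ the output $Q$ has rank $d$ and satisfies
$$\|\Phi(Q)\|_p\le\frac1\theta+\frac89\,(232\,p!)^{1/p}.$$
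This is at most $(p!)^{1/p}$ for large $p$.

*Case $d'=1$.* We first verify the hypotheses of Lemma 5.6. We use the inequality $(I-\Pi)Y(I-\Pi)\le2Y+2\Pi Y\Pi$, valid for $Y\ge0$ and any orthogonal projection $\Pi$. Set
$$\tilde X=P\hat XP+P^\perp XP^\perp,\qquad A=\Phi(\tilde X-\rho).$$
Since $J^{-1}\le I$, we have $\tilde X\le\hat X+2\eta(J^{-1}+P)$. Also, $\|\Phi(J^{-1})\|_p\le\operatorname{tr}(\Sigma J^{-1})\le l$. Hence
$$\|A+\Phi(\rho)\|_p\le1+2\eta(l+1/\theta)\le1+\epsilon.$$

Let $\kappa_1=\max\{1,1/x_{d-1}\}$, or $\kappa_1=1$ if $d=1$. Since $\tilde X-\rho\ge P\hat XP+\rho'$, we have
$$A\ge\Phi(\rho'),\qquad\kappa_1A\ge\Phi(P).$$

If $d\ge2$, write $v=v_{d-1}$. Then $\rho'=(I-vv^*)\rho_{d-1}(I-vv^*)\le2\rho_{d-1}+2vv^*$. By (2) and (3), $\|\Psi(\rho')\|_p\le2+2/\theta\le K$. Moreover,
$$1-\delta=v^*\rho_{d-1}v\le x_{d-1}+\eta,$$
so $\kappa_1-1\le(\delta+\eta)/\theta$. Both resulting bounds are trivial if $d=1$.

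Put $r_0=1+1/p$ and $\kappa=r_0\kappa_1$. Then $\kappa\le1+K(\delta+1/p)$. After we divide $\Phi$, $\Psi$ and $A$ by $1+\epsilon$, Lemma 5.6 applies. Thus one of the two sampled vectors satisfies
$$\mathbb E\|\kappa A+\Phi(gg^*)\|_p^p\le p!. \tag{11}$$

It remains to normalize $g$. Write $r=\|g\|^2$ and $y=g/\|g\|$. The covariance has trace one, so $\mathbb Er=1$ and $\operatorname{Var}r\le1$. Let $L=(1+\epsilon)(p!)^{1/p}$, which exceeds $3\kappa_1$ for large $p$. Let $\Omega$ be the event $\|\kappa_1A+\Phi(yy^*)\|_p\le L$.

Outside $\Omega$,
$$\|\kappa A+r\Phi(yy^*)\|_p\ge L\,h(r),\qquad h(r)=r-\tfrac13(r-r_0)_+.$$
This follows from monotonicity when $r\le r_0$, and from the triangle inequality when $r>r_0$.

We also have $h(r)^p\ge1+p(r-1)$. For $r\le r_0$, this is Bernoulli's inequality. For $r>r_0$, the derivative of $h^p$ is at least $\frac23p\,r_0^{p-1}\ge p$.

By (11) and the Cauchy–Schwarz inequality,
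$$\frac1{1+\epsilon}\ge\frac{p!}{L^p}\ge\mathbb E\big[(1+p(r-1))\mathbf 1_{\Omega^c}\big]\ge1-\sqrt{(1+p^2)\Pr(\Omega)}.$$
So $\Pr(\Omega)\ge\epsilon^2/(4(1+p^2))$. On $\Omega$, undoing the rescalings gives
$$\|\Phi(P+yy^*)\|_p\le(1+\epsilon)^2(p!)^{1/p}\tau.$$

*Choice of $\tau$.* By Proposition 3.2, a suitable $\tau$ occurs among the numbers $(1+\epsilon)^{-i}\|\Phi(Q_0)\|_p$ with $0\le i\le\log_{1+\epsilon}m$. Try all of them. Abandon a run if a program is infeasible or the step bound of Lemma 5.4 is exceeded. Repeat each sampling step $O(p^2/\epsilon^2)$ times, and keep the best rank-$d$ projection. Replacing $\epsilon$ by $\epsilon/7$ and applying Lemma 3.1 proves the theorem. ∎

### Proof of Corollary 5.3

Take $p=\max\{p_0,\lceil\ln m\rceil\}$ and $\epsilon=1/p$. We have $\|E\|_\infty\le\|E\|_p$ and $\mathrm{OPT}_p\le e\,\mathrm{OPT}_\infty$. Stirling's formula gives $(1+1/p)\,e\,(p!)^{1/p}=p+O(\ln p)$. ∎

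### Proof of Theorem 5.2

We use the hardness of Smooth Label Cover [6], as stated in [15, Theorem 2.1]. An instance is a regular graph $(\mathcal V,\mathcal E)$ with a map $\pi_{ev}:[R]\to[R']$ for each endpoint $v$ of each edge $e$. A labeling of the vertices satisfies $e=vw$ if the two labels have the same image.

For all $\zeta,\gamma>0$, there are constants $R,R'$ such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. The instances have the following properties.

1. For every vertex $v$ and labels $i\ne j$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.
2. Each fiber of each $\pi_{ev}$ has at most $h$ elements, where $h$ depends only on $\zeta$.
3. Any fraction $\mu$ of the vertices spans at least a fraction $\mu^2/2$ of the edges.

*Reduction.* Let $\mathcal H$ consist of the vectors $y=(y_v)_{v\in\mathcal V}$, with $y_v\in\mathbb C^R$, such that
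$$\sum_{i\in\pi_{ev}^{-1}(j)}y_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}y_w(i)\qquad(e=vw,\ j\in[R']). \tag{12}$$
If $\mathcal H=0$, the instance is not satisfiable, so assume otherwise.

For $t=(v,\xi)$ with $\xi\in\{\pm1,\pm\mathrm i\}^R$, let $a_t$ be the orthogonal projection onto $\mathcal H$ of the vector that equals $\xi$ at $v$ and zero elsewhere. Take $m=n=4^R|\mathcal V|$. Let $W_t$ have $a_t$ as its $t$-th column and zeros elsewhere. The Gram matrix has entries in $\mathbb Q(\mathrm i)$ and is computable in polynomial time. The $a_t$ span $\mathcal H$.

For $s=\dim\mathcal H-1$, the number $\mathrm{OPT}_p^p$ is a known multiple of the minimum of
$$F(y)=\mathbb E_v\mathbb E_\xi|\xi^*y_v|^{2p}\qquad\text{over }y\in\mathcal H\text{ with }\mathbb E_v\|y_v\|^2=1.$$
The indicator vectors of a satisfying labeling give $F=1$. Fix $\epsilon\in(0,1)$. It suffices to choose $\zeta,\gamma$ so that $F(y)\le(1-\epsilon)p!$ yields a labeling that satisfies a fraction $\zeta$ of the edges.

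*Large coordinates.* By Jensen's inequality, $\mathbb E_v\|y_v\|^{2p}\le p!$. Put $M^2=4p\cdot p!/\epsilon$. The vertices with $\|y_v\|>M$ then contribute at most $\epsilon/(4p)$ to $\mathbb E_v\|y_v\|^2$.

There is $\beta>0$, independent of $R$, such that $\|z\|\le M$ and $\max_i|z(i)|<\beta$ imply
$$\mathbb E_\xi|\xi^*z|^{2p}\ge p!\,(\|z\|^{2p}-\epsilon/4).$$
Indeed, along any sequence with $\max_i|z(i)|\to0$ and $\|z\|\to\sigma$, Lindeberg's theorem gives a circular Gaussian limit of variance $\sigma^2$. The lower limit of the moments is then at least $p!\sigma^{2p}$.

Let $\mathcal V_0$ be the set of vertices with $\|y_v\|\le M$ and $\max_i|y_v(i)|\ge\beta$. It contains at least a fraction $\mu=\epsilon/(4pM^2)$ of the vertices. Otherwise, Jensen's inequality would give
$$F(y)\ge p!\big((1-\epsilon/(2p))^p-\epsilon/4\big)>(1-\epsilon)p!.$$

*Decoding.* Put $N=16M^2/\beta^2$. Choose $\zeta=\mu^2/(4N^2)$ and then $\gamma=\mu^2/(4h^4N^2)$. For $v\in\mathcal V_0$, define
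$$L_v=\{i:|y_v(i)|\ge\beta/4\},\qquad L'_v=\{i:|y_v(i)|\ge\beta/(4h)\}.$$
Their sizes are at most $N$ and $h^2N$.

By properties 1 and 3, at least a fraction $\mu^2/2-\gamma h^4N^2=\mu^2/4$ of the edges $e=vw$ lie inside $\mathcal V_0$ and have $\pi_{ev}$ injective on $L'_v$ and $\pi_{ew}$ injective on $L'_w$.

For such an edge, take $i$ with $|y_v(i)|\ge\beta$, and let $j=\pi_{ev}(i)$. By property 2, the left side of (12) has modulus at least $3\beta/4$. On the right, the terms outside $L'_w$ total at most $\beta/4$ in modulus, and at most one term remains. That term has modulus at least $\beta/2$. Hence $\pi_{ev}(L_v)$ meets $\pi_{ew}(L_w)$.

Labeling each $v\in\mathcal V_0$ independently and uniformly from $L_v$ therefore satisfies an expected fraction at least $\mu^2/(4N^2)=\zeta$ of the edges. ∎
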